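# Narrow Storage Allocation in Trees Is Governed by Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract** We study storage allocation in trees. Each request is a path with a demand, and it must receive one interval of addresses that is the same on all edges of the path. Let $D$ be the largest demand, and let $\Lambda$ be the lower bound on the required height given by the edge loads and by the odd-set inequalities at the vertices. We show that in a tree of pathwidth $p$, with arbitrary degrees, an allocation of height $(1+\varepsilon)\Lambda+O((p/\varepsilon)^{90})D$ can be computed in expected polynomial time. Conversely, every tree of sufficiently large pathwidth $p$ has an instance with $D=O(\Lambda/p)$ that needs height greater than $3\Lambda/2$. Hence narrow requests can be allocated in height $(1+o(1))\Lambda$ throughout a family of trees if and only if the family has bounded pathwidth. For the maximum weight problem with unit capacities we obtain a randomized $(1+\varepsilon)$-approximation algorithm in every tree, provided that the demands are at most $c(\varepsilon/p)^{90}$ for an absolute constant $c$. For arbitrary demands in bounded degree trees we obtain a randomized $(2+\varepsilon)$-approximation algorithm. Its running time is quasi-polynomial, and it is polynomial if the pathwidth is bounded as well.

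**Keywords** Approximation algorithms · Storage allocation · Trees · Pathwidth · Edge coloring

## 1 Introduction

### 1.1 The Problems

An instance consists of a tree $T=(V,E)$ and a set $J$ of $n$ requests. Request $j$ has a path $P_j$, viewed as a nonempty set of edges, a demand $d_j>0$, and a weight $w(j)\ge 0$. An *allocation* of $S\subseteq J$ is a function $h:S\to\mathbb R_{\ge0}$ such that $[h(j),h(j)+d_j)$ and $[h(k),h(k)+d_k)$ are disjoint whenever $j\neq k$ and $P_j\cap P_k\ne\emptyset$. Its *height* is $\max_j (h(j)+d_j)$.

In *dynamic storage allocation* (DSA) we seek an allocation of all of $J$ of minimum height, which we denote by $\mathrm{OPT}$. In the *storage allocation problem* (SAP) we seek a maximum weight subset that has an allocation of height at most 1. The *load* of an edge is the total demand of the requests that use it, and $\mathrm{LOAD}$ is the maximum load. The *bandwidth allocation problem* (BAP) relaxes SAP by asking only for $\mathrm{LOAD}\le1$. We write $D=\max_j d_j$.

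In a tree there is a second obstruction besides the load. Call the edges incident on a vertex $v$ the *links* of $v$. For a set $U$ of links of $v$, let $d(U)$ be the total demand of the requests that use two links of $U$. If $|U|$ is odd, then each address serves at most $(|U|-1)/2$ of these requests. Hence $\mathrm{OPT}\ge\Lambda$, where

$$\Lambda=\max\Big\{\mathrm{LOAD},\ \max_{v}\ \max_{U\text{ odd},\,|U|\ge3}\frac{2d(U)}{|U|-1}\Big\}.$$

These are Edmonds' matching inequalities [10], and they hold even if the addresses of a request need not be contiguous. The value $\Lambda$ is computable in polynomial time [19]. It is at most $\frac32\mathrm{LOAD}$, and in the line it equals $\mathrm{LOAD}$.

Requests are *narrow* if $D$ is small compared with the available height. We ask in which trees, and for how narrow requests, $\mathrm{OPT}$ is close to $\Lambda$.

### 1.2 Related Work

In the line, Gergov [11] showed that $\mathrm{OPT}\le3\,\mathrm{LOAD}$. Buchsbaum et al. [4] showed that $\mathrm{OPT}\le(1+O((D/\mathrm{LOAD})^{1/7}))\mathrm{LOAD}$, and they gave a $(2+\varepsilon)$-approximation algorithm for DSA.

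Our starting point is the paper of Bar-Yehuda, Beder, Cohen and Rawitz [1]. Extending the work of Calinescu et al. [5], they approximate BAP in bounded degree trees within $2+\varepsilon$. They also solve SAP exactly in such trees when no request is narrow. For narrow requests they reduce SAP to BAP by means of [4]. This step is available only in the line, and so their ratio $2+\varepsilon$ for SAP is confined to the line.

Later work on the line gave an approximation scheme for BAP [12], a ratio of $2+\varepsilon$ for SAP with arbitrary capacities [16], and a ratio below 2 for SAP with uniform capacities [17]. In trees, DSA has been studied as spectrum assignment [2] and, for maximum degree three, as a case of interval coloring of chordal graphs [20]. For unrestricted demands in binary trees, the ratios in these papers are logarithmic.

With equal demands, DSA in a tree decomposes into one multigraph edge coloring problem per vertex [23]. Kahn [14] proved that the odd-set bound is asymptotically tight for edge coloring. Polynomial time algorithms were given in [21, 22], and a sharper bound in [7]. With unequal demands the decomposition fails, because intervals of different lengths cannot be permuted freely.

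DSA in a star is file transfer scheduling [9], and it contains open shop scheduling. List scheduling gives height $2\,\mathrm{LOAD}$. Cherniavskii et al. [8] showed that an open shop with $m$ machines has a schedule whose length is the maximum machine load, provided that this load is at least $23mD$. That condition depends on the degree of the star.

### 1.3 Our Results

Let $p$ be the Strahler number of $T$, defined in Sect. 2.1. It satisfies $\mathrm{pw}(T)\le p\le2\,\mathrm{pw}(T)+1$, where $\mathrm{pw}$ denotes pathwidth, and $p\le1+\log_2|V|$. The first three statements below place no restriction on degrees.

**Theorem 1** *Given an instance on any tree and $\varepsilon\in(0,1]$, an allocation of all requests of height at most*
$$(1+\varepsilon)\Lambda+O\big((p/\varepsilon)^{90}\big)\cdot D$$
*can be computed in expected polynomial time. The hidden constant and the polynomial are absolute.*

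**Theorem 2** *Every tree with $p\ge647$ has an instance with $\Lambda=\mathrm{LOAD}$, $D=O(\Lambda/p)$ and $\mathrm{OPT}>\frac32\Lambda$.*

Together the two theorems answer the question of Sect. 1.1.

**Corollary 1** *A family of trees has bounded pathwidth if and only if, for every $\varepsilon>0$, there is a $\delta>0$ such that all instances on these trees with $D\le\delta\Lambda$ satisfy $\mathrm{OPT}\le(1+\varepsilon)\Lambda$.*

They also show that in general trees the critical ratio $\Lambda/D$ is polylogarithmic. For fixed $\varepsilon\le 1/2$, a ratio of order $\log^{90}|V|$ always suffices, and in complete binary trees a ratio of order $\log|V|$ is necessary.

Theorem 1 carries the treatment of narrow requests in [1] from the line to trees.

**Theorem 3** *There is a constant $c>0$ such that, for every $\varepsilon\in(0,1]$, SAP in arbitrary trees with $D\le c(\varepsilon/p)^{90}$ has a randomized algorithm with expected polynomial running time and expected weight at least $1/(1+\varepsilon)$ times the optimum.*

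**Corollary 2** *In trees of maximum degree $\Delta$, both SAP and DSA with arbitrary demands have randomized $(2+\varepsilon)$-approximation algorithms with expected running time $n^{\Delta(p/\varepsilon)^{O(1)}}$ times a polynomial. For fixed $\varepsilon$ and $\Delta$ this is quasi-polynomial, and it is polynomial if the pathwidth is bounded.*

We have not optimized the exponent 90. We leave open the true exponent, which is at least 1, and whether Corollary 2 holds in polynomial time for all bounded degree trees.

The proof of Theorem 1 restores the ability to permute addresses. We cut the address range into layers of equal height. We group the requests into connected objects that own whole layers and waste little on any edge. Layers can then be chosen separately at each vertex and matched across the edges.

Several ingredients have precedents. Setting aside the longest requests at a point is an idea of [4]. Matching colors across an edge goes back to [23]. The exchanges in the Appendix resemble swap rounding [6], with signs supplied by a discrepancy theorem of Harvey [13]. The sampling in Sect. 5.1 extends that of [1, 5].

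## 2 Preliminaries

This section fixes notation and collects the tools that we need.

### 2.1 Definitions and Notation

Root $T$ at any vertex. The *peak* of a request is the highest vertex of its path.

The *Strahler number* of a leaf is 1. That of any other vertex is the maximum over its children, increased by one if this maximum is attained at least twice. We let $p$ be the Strahler number of the root.

Join each non-leaf vertex to one child of maximum Strahler number. This partitions $V$ into vertical paths, called *spines*. The Strahler number drops whenever we step down off a spine, so a root-to-leaf path meets at most $p$ spines. This gives $\mathrm{pw}(T)\le p$. By induction, $T$ contains a subdivision of the complete binary tree of depth $p-1$, with all edges running downwards. That tree has pathwidth $\lceil (p-1)/2\rceil$ (see [3]), which gives the other bounds in Sect. 1.3.

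A request *belongs* to the spine that contains its peak. Its *trace* is the set of vertices of that spine that lie on its path. The trace is a subpath, with a *top end* and a *bottom end*.

**Observation 1** *Suppose that $j$ belongs to a spine $Q$ and that its path contains a vertex $v$. Let $v'$ be the lowest vertex of $Q$ on the path from $v$ to the root. Then $v'$ is in the trace of $j$, and it is an end of the trace if $v'\neq v$. In particular, two requests that belong to $Q$ and share an edge have intersecting traces. The requests that contain $v$ belong to at most $p$ spines.*

**Observation 2** *Let $L\ge\mathrm{LOAD}$, and let $U$ be an odd set of at least three links of $v$. Suppose that some $e\in U$ shares requests with at most one other link of $v$. If $d(U')\le L(|U'|-1)/2$ for all smaller odd sets $U'$, then the same inequality holds for $U$.*

*Proof* If $e$ shares no request with another link of $U$, then $d(U)=d(U\setminus\{e\})\le L(|U|-1)/2$, by summing loads. If it shares requests with $e'\in U$, then $d(U)\le L+d(U\setminus\{e,e'\})$. ∎

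### 2.2 Tools

Our multigraphs have no loops, but they may have *half-edges*, which have only one endpoint. In a proper coloring, the edges and half-edges at each vertex have distinct colors.

**Fact 1** ([4, 11]) *In the line, allocations of height $3\,\mathrm{LOAD}$ and of height $(1+O((D/\mathrm{LOAD})^{1/7}))\mathrm{LOAD}$ can be computed in polynomial time.*

**Fact 2** ([21, 22]) *Let $\kappa\ge1$. Suppose that a multigraph has maximum degree at most $\kappa$, and that every odd vertex set $U$ spans at most $\kappa(|U|-1)/2$ edges. Then a proper coloring with $\kappa+O(\sqrt\kappa)$ colors can be computed in polynomial time.*

Fact 2 allows half-edges if they are counted in the degrees, since they can be colored last.

**Fact 3** ([13]) *Let $R\ge4$. Let $M$ be a real matrix with entries of absolute value at most $\mu$, in which the absolute values in each row and in each column sum to at most $R\mu$. Then some vector $\sigma$ of signs satisfies $\|M\sigma\|_\infty=O(\mu\sqrt{R\log R})$.*

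Harvey's proof applies the local lemma to polynomially many events determined by independent signs, with weights below $1/2$. Hence $\sigma$ can be found in expected polynomial time [18].

The next lemma is a form of the rounding theorem of Karp et al. [15].

**Lemma 1** *Suppose that each item $j$ is distributed fractionally among options $o$, so that $x_{jo}\ge0$ and $\sum_o x_{jo}=1$. Consider linear forms in $x$ with nonnegative coefficients, such that the coefficients of each variable sum to at most $\gamma$. In polynomial time one can choose, for each item, one option with $x_{jo}>0$, so that no form increases by more than $\gamma$.*

*Proof* Constrain each form to be at most its initial value, and move to an extreme point, freezing variables that reach 0 or 1. Suppose that $f>0$ fractional variables remain, that they belong to $k$ items, and that $m$ forms are still constrained. Then $0<f-k\le m$. Raising all fractional variables to 1 would increase these forms by at most $\gamma(f-k)\le\gamma m$ in total. So one of them can no longer increase by more than $\gamma$. Drop its constraint and repeat. ∎

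### 2.3 A Crude Allocation

The following bound is applied only to sets of small load.

**Lemma 2** *An allocation of height $8p\cdot\mathrm{LOAD}$ can be computed in polynomial time.*

*Proof* Classify the spines by the number of spines above them. There are at most $p$ classes, and requests that belong to different spines of one class are edge-disjoint. So it suffices to allocate the requests of one spine in height $8\,\mathrm{LOAD}$.

Consider first the requests whose trace is a single vertex. Two of them intersect only if they have the same peak and share a link there. Sweep the addresses upwards, and start a request as soon as its at most two links at the peak are free. This gives height at most $2\,\mathrm{LOAD}$.

Every other request uses a spine edge at each vertex of its trace. So the traces form a line instance, with one point per vertex, of load at most $2\,\mathrm{LOAD}$. By Observation 1 and Fact 1, height $6\,\mathrm{LOAD}$ suffices for these requests. ∎

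## 3 Scheduling Requests in Layers

In this section we partition a narrow instance into thin layers of a simple form.

Let $z_0$ be a sufficiently large absolute constant, and let $z\ge\max\{p,z_0\}$ be a power of two. Set

$$b=z^{8},\qquad s=z^{14},\qquad\rho=z^{17},\qquad g=z^{39},\qquad W=z^{54},$$
$$\tau=\frac{1+c_1/z}{W},\qquad\ell=\frac{\tau}{s\rho},\qquad G=\Big(1-\frac1z\Big)g\tau .$$

The absolute constant $c_1\le z_0$ is fixed in Sect. 3.4. Before that point we use only $1/W\le\tau\le2/W$, so the hidden constants do not depend on $c_1$. In particular, $z^{-85}\le\ell\le2z^{-85}$ and $G\le g\tau\le2z^{-15}$.

Assume that each request carries one of $z^2$ *labels*. A *box* is a set of requests together with an allocation of height at most $\ell$. A *bipartite group* is a set of requests with one label that can be identified with the edges of a bipartite multigraph, subject to two conditions. The total demand at each vertex of the multigraph is at most $\ell+2D$, and requests that share an edge of $T$ share a vertex of the multigraph.

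**Lemma 3** *Suppose that $\Lambda\le1$ and $D\le z^{-90}$. In expected time polynomial in $z$ and the input size, $J$ can be partitioned into $J_0,J_1,\dots,J_N$ so that:*

1. *$N\ell\le1+O(p/z)$;*
2. *$\mathrm{LOAD}(J_0)=O(1/z)$;*
3. *each $J_t$ with $t\ge1$ is a union of boxes and bipartite groups, no two of which use a common edge.*

The proof occupies the rest of the section. We first extend each path at both ends to new leaves that are used by no other request. Each new leaf is a spine by itself, and no request belongs to it. This creates no new intersections, and by Observation 2 it does not change $\Lambda$.

### 3.1 Centered and Loose Requests

We divide the requests into two kinds. Requests of the first kind pass through designated vertices, few of which matter at any one place. Requests of the second kind start and end at a low rate along their spines.

**Lemma 4** *One can declare some requests to be* loose, *and give every other request a* center, *which is an inner vertex of its path, so that for each vertex $v$:*

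1. *the loose requests whose trace has top end $v$ have total demand at most $2z^{-3}$, and the same holds for bottom ends;*
2. *the centered requests that contain $v$ have at most $z^5$ distinct centers.*

*Proof* If a trace is a single vertex, then that vertex is the center. The other requests are treated in two passes.

For each vertex $u$, sort the requests with top end $u$ by decreasing length of trace. Mark the shortest prefix of total demand at least $z^{-3}$, or all of them if there is no such prefix. The unmarked ones get center $u$.

Next, for each vertex $u$, sort the marked requests with bottom end $u$ by decreasing length of trace. Declare the shortest prefix of total demand at least $z^{-3}$ to be loose, or all of them if there is no such prefix. The others get center $u$. Since $D\le z^{-3}$, the first claim holds.

Let $v'$ be a vertex of a spine $Q$. Consider a centered request that belongs to $Q$, contains $v'$, and has center $u$ above $v'$. It was centered in the first pass. So the prefix marked at $u$ has demand at least $z^{-3}$, and all of its requests use the spine edge just above $v'$. These prefixes are disjoint for different $u$, and the edge has load at most 1. Hence there are at most $z^3$ such centers.

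In the same way, the second pass gives at most $z^3$ centers below $v'$. By Observation 1, the number of centers in the second claim is at most $p(2z^3+1)\le z^5$. ∎

### 3.2 Boxes

We pack the loose requests into boxes, each consisting of requests that belong to one spine. We say that a box contains a vertex or an edge if one of its paths does.

A box is *straight at $v$* if its requests belong to the spine of $v$, it contains $v$, and none of its traces ends at $v$. The links of $v$ in such a box are exactly the two spine edges. Let $\lambda(v)$ be the total demand of the loose requests that belong to the spine of $v$ and use both of these edges.

**Lemma 5** *The loose requests can be partitioned into a set of load $O(1/z)$ and a collection of boxes, so that the paths in each box form a connected subgraph and, for each vertex $v$:*

1. *at most $(\lambda(v)+O(1/z))/\ell$ boxes are straight at $v$;*
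2. *only $O(p/(z\ell))$ other boxes contain $v$.*

*Proof* Fix a spine $Q$. The *vertex load* of a set of its loose requests at $v\in Q$ is the total demand of the traces that contain $v$.

We first divide these requests into $z$ *rows*. Sweep $Q$ downwards, and put all requests with top end $u$ into the row whose current vertex load at $u$ is smallest. The previously assigned requests that contain $u$ all use the edge above $u$, so their total demand is at most 1. Hence each row has vertex load at most $z^{-1}+2z^{-3}$ everywhere.

Divide each row into $z$ *parts* by the same rule, now sweeping upwards and using bottom ends. Each of the $z^2$ parts has vertex load at most $z^{-2}+2z^{-4}+2z^{-3}\le L$, where $L=2z^{-2}$. The requests with top end $u$ lie in one row, and those with bottom end $u$ lie in one part of each row. Thus

$$\text{the traces with an end at a given vertex lie in at most } 2z \text{ parts.}\tag{1}$$

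View one part as a line instance with a point for each vertex of $Q$. Let $L(v)$ be its vertex load at $v$. Let $f=2z^{-9}$, and add at each $v$ exactly $\lfloor (L-L(v))/f\rfloor$ dummy requests of demand $f$ that use only this point. Since $(f/L)^{1/7}=1/z$, Fact 1 gives an allocation of height $(1+O(1/z))L$.

Cut this allocation into $O(z^{-2}/\ell)$ strips of height $\ell$, and discard the real requests that cross a boundary between strips. In each strip, group the remaining real requests into the connected components of the intersection graph of their traces. By Observation 1, each component is a box.

The parts of $Q$ have $O(1/\ell)$ boundaries altogether, so the discarded requests have vertex load $O(D/\ell)$. By Observation 1, the discarded requests of all spines have load $O(pD/\ell)=O(1/z)$.

For each strip, at most one box contains $v\in Q$, and none does if the strip lies inside a dummy request at $v$. Each dummy request contains at least $f/\ell-2$ strips. So the number of boxes of this part that contain $v$, multiplied by $\ell$, is at most

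$$(1+O(1/z))L+\ell-(L-L(v)-f)+2\ell L/f=L(v)+O(z^{-3}).$$

Summing over the parts proves the first claim, because their total vertex load at $v$ is at most $\lambda(v)+4z^{-3}$.

Now consider a box of a spine $Q$ that contains $v$ and is not straight at $v$. It has a trace that ends at the vertex $v'$ of Observation 1. By (1), there are $2z\cdot O(z^{-2}/\ell)$ such boxes for each of at most $p$ spines. This proves the second claim. ∎

### 3.3 Ports

The center splits the path of a centered request into two *legs*. Call one of them the first leg and the other the second. Each leg has the demand and the label of its request, and ends at its own leaf. A *family* consists of all legs with a given center, a given link at that center, a given label, and a given position (first or second).

Fix a linear order on the links of each vertex. For a family with center $u$, run a depth-first search from $u$ that follows these orders, and sort the legs by the time at which their leaves are visited. The legs that use a given edge are then consecutive.

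Cut the sorted list greedily into consecutive sets of total demand at most $G$, called *ports*. Every port except the last one of its family has demand greater than $G-D$. A port contains a vertex or an edge if one of its legs does. The legs of a port form a connected subgraph.

**Observation 3** *Let $L_c(e)$ be the load of the centered requests on an edge $e$. At most $L_c(e)/(G-D)+4z^7$ ports contain $e$. In particular, their number is $O(1/G)$.*

*Proof* By Lemma 4, at most $2\cdot z^2\cdot z^5$ families have a leg that uses $e$. In each family, all ports that contain $e$, except the first and last of these, have demand greater than $G-D$ and consist of legs that use $e$. ∎

Consider the ports that contain a vertex $v$. A port with center $v$ is a *home port*. It contains exactly one link of $v$. Any other port contains the link that leads towards its center, which is its *entry*. Its other links of $v$ are its *exits*.

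A port with center other than $v$ is *straight at $v$* if it is not last in its family and all of its legs use the same two links of $v$. Otherwise it is *irregular*. The *span* of an irregular port is the interval from its first exit to its last exit, in the order on the links of $v$. The span is empty if there are no exits.

**Observation 4** *Each link $e$ of $v$ lies in the spans of at most $b$ irregular ports.*

*Proof* At most $2z^7$ families with center other than $v$ reach $v$. In one such family, the legs that leave $v$ by a link before $e$, by $e$, and by a link after $e$ form three adjacent runs of the sorted list, some of which may be empty.

A port whose span contains $e$ either straddles one of the two boundaries of the middle run or lies inside that run. In the latter case it is straight, unless it is last in its family. So each family contributes at most three ports, and $6z^7\le b$. ∎

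### 3.4 Layers at One Vertex

We now assign layers to the ports and boxes at a single vertex. The main difficulty is that a home port may exchange a little demand with each of very many other ports. It must then share its layers with these ports in nearly the right proportions. This is achieved by the following lemma, which is proved in the Appendix.

**Lemma 6** *Let $H$ be a multigraph with a given proper $W$-coloring. Suppose that each port $A$ in some set owns $n_A\le g$ half-edges of $H$, all at one vertex, and that no half-edge has two owners. Let $r_{AB}=r_{BA}\in[0,1)$ satisfy $r_{AA}=0$ and $\sum_B r_{AB}\le n_A-g/z$ for all $A$.*

*Then in expected polynomial time one can compute $\rho$ proper $W$-colorings of $H$ and numbers $y_{AB}(i,t)=y_{BA}(i,t)\ge0$ such that:*

1. *$y_{AB}(i,t)>0$ only if both $A$ and $B$ own a half-edge of color $t$ in coloring $i$;*
2. *$\sum_B y_{AB}(i,t)\le1$ for all $A,i,t$;*
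3. *$\sum_{i,t}y_{AB}(i,t)\le\rho r_{AB}$ for all $A,B$;*
4. *$\sum_B\big(\rho r_{AB}-\sum_{i,t}y_{AB}(i,t)\big)\le\rho g/z$ for all $A$.*

For home ports $A$ and $B$ of a vertex, let $d_{AB}$ be the total demand of the requests with one leg in each.

**Lemma 7** *There is a number $N$ with $N\ell\le1+O(p/z)$ for which the following holds at every vertex $v$. One can give $s\rho g$ layers from $\{1,\dots,N\}$ to each port that contains $v$, and one layer to each box that contains $v$, so that objects with a common link of $v$ have no common layer.*

*Moreover, one can compute symmetric amounts $a_{AB}(t)\ge0$ for the home ports, positive only if both $A$ and $B$ have layer $t$, such that*

$$\sum_B a_{AB}(t)\le\ell,\qquad \sum_t a_{AB}(t)\le d_{AB},\qquad \sum_B\Big(d_{AB}-\sum_t a_{AB}(t)\Big)=O(G/z).\tag{2}$$

*Proof* There are five steps.

*Private layers.* By Lemma 4, at most $z^5$ links of $v$ are entries of ports. Call an irregular port *special* if one of its exits is such a link. By Observation 4 there are at most $z^5b$ special ports.

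Give each special port, and each box that is not straight, layers that are used by nothing else at $v$. By Lemma 5, the total height of these layers is at most $z^5b\,g\tau+O(p/z)=O(p/z)$.

*Phases.* The other layers are triples $(\phi,i,t)$. Here $\phi$ is one of $s+2b$ *phases*, $1\le i\le\rho$, and $1\le t\le W$.

Scan the remaining irregular ports in the order of their first exits, taking ports without exits last. Put each of them into one phase. A phase is allowed if it holds no earlier port whose span meets the current span. Any such earlier span contains the first exit of the current port, so by Observation 4 at least $s$ phases are allowed. Among them, choose one with the fewest ports that have the current entry. If $\nu_e$ irregular ports have entry $e$, then each phase receives at most $\nu_e/s+1$ of them.

A link is *blocked* in a phase if it is an exit of an irregular port in that phase. Each link is blocked in at most $b$ phases. Entries are never blocked, since the special ports were removed. For each link $e$, fix a set $\Phi(e)$ of exactly $s$ phases in which $e$ is not blocked.

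*The multigraph of a phase.* For each phase $\phi$ we build a multigraph $H_\phi$ whose vertices are the links of $v$.

- An irregular port in phase $\phi$ owns $sg$ half-edges at its entry.
- Each straight port chooses $s$ phases in which neither of its two links is blocked. In each of them it owns $g$ parallel edges between these links.
- If there are $\nu>0$ straight boxes, they together choose $s$ phases in which neither spine edge is blocked. In each of them they own $\lceil\nu/(s\rho)\rceil$ parallel edges between the two spine edges.
- A home port with link $e$ is *present* in the phases of $\Phi(e)$. Two present home ports $A$ and $B$ jointly own $\lfloor d_{AB}/\tau\rfloor$ parallel edges between their links. In addition, $A$ owns $n_A=g-\sum_B\lfloor d_{AB}/\tau\rfloor$ half-edges at its link, where the sum is over present ports.

For present home ports, let $r_{AB}$ be the fractional part of $d_{AB}/\tau$. Since $\sum_B d_{AB}\le G$, we have $\sum_B r_{AB}\le n_A-g/z$.

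*Coloring.* A straight port has demand greater than $G-D$, and $g/(G-D)=(1+O(1/z))/\tau$. Hence the number of edges of $H_\phi$ between links $e$ and $e'$ is at most $(1+O(1/z))\,d(\{e,e'\})/\tau$. By Lemma 5, we must add $O(1/z)/\tau$ to this bound for a single pair, namely the two spine edges. Since $\Lambda\le1$, an odd set $U$ of links spans at most $\frac{1+O(1/z)}{\tau}\cdot\frac{|U|-1}{2}$ edges.

The ports contribute at most $g(\pi_e+s)$ to the degree of a link $e$, where $\pi_e$ is the number of ports that contain $e$. We have $g(4z^7+s)=O(1/z)/\tau$. So Observation 3 and Lemma 5 bound the degree of $e$ by $(1+O(1/z))/\tau$.

Thus Fact 2 applies with $\kappa=(1+c_2/z)/\tau$, where $c_2$ is an absolute constant independent of $c_1$. We choose $c_1$ so large that $\kappa+O(\sqrt\kappa)\le W$. Then each $H_\phi$ has a proper $W$-coloring. Apply Lemma 6 to $H_\phi$ and its present home ports.

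*The assignment.* A port receives the layer $(\phi,i,t)$ if it owns an edge or a half-edge of color $t$ in the $i$th coloring of $H_\phi$. This gives each port that is not special exactly $s\rho g$ layers. The straight boxes receive at least $\nu$ layers in the same way, and each takes one. The total height of the layers, including the private ones, is

$$(s+2b)\rho W\ell+O(p/z)=(1+2b/s)(1+c_1/z)+O(p/z)=1+O(p/z).$$

We check disjointness at a link $e$ within a phase. If $e$ is blocked, then only one object of that phase contains $e$. Otherwise, the objects of that phase that contain $e$ own different edges or half-edges at $e$, and the colorings are proper.

Set $a_{AB}(\phi,i,t)=\ell$ if $A$ and $B$ jointly own an edge of color $t$ in coloring $i$ of $H_\phi$. In all other cases set it to $\ell\,y_{AB}(i,t)$, or to 0 if one of the ports is not present. The first inequality in (2) follows from Lemma 6 and the properness of the colorings.

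In a phase in which both ports are present, the pair receives at most $\rho\ell\,d_{AB}/\tau=d_{AB}/s$. There are at most $s$ such phases, which gives the second inequality.

Finally, $B$ is absent from at most $2b$ of the $s$ phases of $A$. In each phase of $A$, the total shortfall over the present ports $B$ is at most $\ell\rho g/z$. So the last sum in (2) is at most $2bG/s+s\ell\rho g/z=O(G/z)$. ∎

### 3.5 Layers in the Whole Tree

*Proof of Lemma 3* Apply Lemma 7 at every vertex, and process the vertices from the root downwards. Let $v$ be a child of $u$. The objects that contain the edge $uv$ have pairwise disjoint sets of layers at both $u$ and $v$, and each has equally many layers at the two vertices. So we can rename the layers at $v$, along with the amounts $a_{AB}(t)$, to make these sets agree.

Every port and every box is connected. Each therefore ends up with a single set of layers, and objects that share an edge have disjoint sets. Put each box into the set $J_t$ of its layer $t$. Put the requests discarded in Lemma 5 into $J_0$.

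Consider a centered request $j$ with legs in $A$ and $B$. Assign the fraction $a_{AB}(t)/d_{AB}$ of $j$ to layer $t$, and the remaining fraction to $J_0$. By (2), each port sends demand at most $\ell$ to each layer and demand $O(G/z)$ to $J_0$.

Apply Lemma 1 with one form for each port and each destination. Every variable occurs in two forms, with coefficient at most $D$. After rounding, each port sends at most $\ell+2D$ to each of its layers, nothing to other layers, and $O(G/z)$ to $J_0$. By Observation 3, $\mathrm{LOAD}(J_0)=O(1/z)$.

Regard the centered requests of $J_t$ as edges between the ports of their first and second legs. This multigraph is bipartite. If two of these requests share an edge of $T$, then the legs that use this edge lie in ports that both have layer $t$, and hence in the same port. In particular, the two requests have the same label.

So the requests of each label form a bipartite group, and different groups are edge-disjoint. The boxes of layer $t$ share no edge with each other or with any port that has layer $t$. ∎

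## 4 Dynamic Storage Allocation

In this section we prove Theorems 1 and 2.

### 4.1 The Algorithm

Algorithm Pack takes a power of two $z\ge\max\{p,z_0\}$ and an instance with $\Lambda\le1$ and $D\le z^{-90}$.

Requests of demand at most $z^{-85}(2z)^{-90}$ get the label *tiny*. The other requests are labeled so that demands with the same label differ by a factor of at most $1+1/z$. This takes $O(z\log z)\le z^2$ labels in total.

**Algorithm 1:** Pack$(J,z)$

1. If $|J|\le z^{90}$, stack all requests and return.
2. Compute $J_0,\dots,J_N$ by Lemma 3.
3. For each bipartite group that is not tiny, compute an optimal edge coloring. Give each color a strip whose height is the largest demand in the group.
4. For each tiny bipartite group, form a star with one edge for each vertex of its multigraph. Divide the demands by $\ell+2D$, call Pack with parameter $2z$, and scale back.
5. Place all boxes and groups of $J_t$ in one common range of addresses. Stack the ranges of $J_1,\dots,J_N$.
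6. Allocate $J_0$ on top by Lemma 2.

**Lemma 8** *Algorithm Pack returns an allocation of height $1+O(p/z)$ in expected polynomial time.*

*Proof* Line 1 gives height at most 1. Otherwise, feasibility follows from Lemma 3.

By König's edge coloring theorem, Line 3 uses height at most $(1+1/z)(\ell+2D)$. In a bipartite multigraph, every edge within an odd set $U$ meets the smaller side of $U$, so the odd-set bounds do not exceed the load. Hence each scaled instance in Line 4 has $\Lambda\le1$. Its demands are at most $(2z)^{-90}$ and its Strahler number is at most 2, so the recursive call is legal.

Suppose that all recursive calls return height at most $\alpha\ge1$. Then the total height is at most

$$N(1+1/z)\,\alpha\,(\ell+2D)+8p\cdot O(1/z)\le\alpha\,(1+c_3p/z)$$

for an absolute constant $c_3$. In the recursion the Strahler number is at most 2 and the parameter doubles. So we may take

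$$\alpha=\prod_{i\ge1}\Big(1+\frac{2c_3}{2^iz}\Big)=1+O(1/z).$$

By Line 1, the recursion has depth $O(\log n)$, and Lemma 3 is invoked only with $z\le n$. Calls at the same depth have disjoint sets of requests. The expected running time is therefore polynomial. ∎

*Proof of Theorem 1* Choose a power of two $z=O(p/\varepsilon)$, with $z\ge\max\{p,z_0\}$, for which the bound of Lemma 8 is at most $1+\varepsilon$. Divide all demands by $\max\{\Lambda,z^{90}D\}$, run Pack, and scale back. The height is at most $(1+\varepsilon)\Lambda+2z^{90}D$. ∎

### 4.2 The Lower Bound

*Proof of Theorem 2* Let $q=\lfloor(p-3)/644\rfloor\ge1$ and $K=161q$. The tree contains a subdivided complete binary tree of depth $4K+2$. We treat each subdivided edge as a single edge. Number the levels of edges from 0 at the leaves to $4K+1$, so that an edge of level $i$ has $2^i$ leaves below it.

For each $k\in\{1,\dots,K\}$ we create two kinds of requests:

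- For each leaf, there are $q$ *requests of class $k$* with demand $16^{-k}/q$. Their path runs from the leaf up to and including the edge of level $4k$.
- For each edge of level $4k+1$, there are $q$ *blockers* with demand $14/(15q)$ that use only this edge.

Class $k$ puts load $2^{i-4k}$ on an edge of level $i\le4k$. So the classes together put at most $16/15$ on any edge, and at most $2/15$ on an edge with blockers. Hence $1\le\mathrm{LOAD}\le16/15$.

Every request that uses two links of a vertex uses its parent edge, so $\Lambda=\mathrm{LOAD}$. Also, $D\le1/q=O(\Lambda/p)$. It remains to rule out an allocation of height at most $8/5$.

Suppose that such an allocation exists. Divide $[0,8/5)$ into $48q$ equal *cells*. A cell is *closed* at an edge if it lies inside the interval of a blocker on that edge, and *open* otherwise. A blocker is as long as 28 cells, so it closes at least 27. Hence the cells that are open at an edge with blockers have total length at most $21/30=0.7$.

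Consider an edge of level $4k$ and its parent edge $e$. The requests of class $k$ on the former have disjoint intervals of total length 1. So at least a $0.3$ fraction of them overlap a cell that is closed at $e$. Say that these requests *escape*. For every $k$, at least a $0.3$ fraction of the leaves have an escaping request of class $k$. Hence some leaf has escaping requests in at least $0.3K>48q$ classes.

Let $e_k$ be the edge of level $4k+1$ above this leaf. An escaping request of class $k$ from this leaf overlaps a cell that is closed at $e_k$. The request uses $e_1,\dots,e_{k-1}$, so that cell is open at all of these edges. Different classes therefore give different cells. There are only $48q$ cells, a contradiction. ∎

## 5 Storage Allocation

In this section we turn to the maximum weight problem.

### 5.1 Randomized Algorithm for Narrow Instances

*Proof of Theorem 3* Let $\xi=\varepsilon/8$. Maximize $\sum_j w(j)x_j$ over all $x\in[0,1]^J$ for which the demands $d_jx_j$ satisfy $\Lambda\le1$. This linear program is a relaxation of SAP, and its constraints can be separated in polynomial time [19]. Let $x^*$ be an optimal solution. Sample each request $j$ independently with probability $(1-3\xi)x_j^*$.

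Consider an edge $e$ with upper endpoint $v$. Call $e$ *good* if each of the following sums exceeds its expectation by at most $\xi^2$:

- the sampled load on $e$;
- for each other link $e'$ of $v$, the sampled demand that uses both $e$ and $e'$.

Let $S$ consist of the sampled requests all of whose links at the peak are good.

*Weight.* Condition on $j$ being sampled, and let $e$ be one of its links at the peak. The contributions of the other requests to the sums above have total variance at most $2D$. The contribution of $j$ is at most $D\le\xi^2/2$. By Chebyshev's inequality, $e$ fails to be good with probability at most $8D/\xi^4$. This is at most $\xi/2$ if $c$ is small enough. Hence

$$\mathbb E[w(S)]\ge(1-4\xi)\sum_jw(j)x^*_j\ge\frac1{1+\varepsilon}\sum_jw(j)x^*_j.$$

*Feasibility.* A good edge has load at most $1-3\xi+\xi^2$ in $S$. Every request of $S$ on any other edge also uses the parent edge. By induction from the root, $\mathrm{LOAD}(S)\le1-3\xi+\xi^2$.

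We prove by induction on $|U|$ that in $S$ every odd set $U$ of at least three links of a vertex $v$ satisfies $2d(U)/(|U|-1)\le1-\xi$. There are three cases.

- If $U$ contains a child edge of $v$ that is not good, then this edge shares requests of $S$ only with the parent edge of $v$. Observation 2 applies.
- If $|U|>1/\xi$, then the ratio is at most $\mathrm{LOAD}(S)\,|U|/(|U|-1)\le(1-3\xi+\xi^2)/(1-\xi)\le1-\xi$.
- Otherwise, every pair of links in $U$ includes a good child edge. The ratio is then at most $1-3\xi+\xi^2|U|\le1-2\xi$.

Thus $\Lambda(S)\le1-\xi$. Theorem 1 with parameter $\xi/2$ allocates $S$ in height at most $1-\xi/2+O((p/\xi)^{90})D$. This is at most 1 if $c$ is small enough. ∎

### 5.2 Arbitrary Demands in Bounded Degree Trees

We combine our results with the dynamic program of [1, Sect. 4.1]. When all demands exceed $\delta$, it solves SAP exactly in a tree of maximum degree $\Delta$, in time $n^{O(\Delta/\delta^2)}$ times a polynomial.

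*Proof of Corollary 2* Let $\delta=c(\varepsilon/p)^{90}$. For SAP, apply the dynamic program to the requests of demand greater than $\delta$, and Theorem 3 to the others. Return the heavier solution. The optimum is at most the sum of the two separate optima, so it is at most $2+\varepsilon$ times the expected weight returned.

For DSA, try the values $L=(1+\varepsilon)^i\Lambda$ for $i=0,1,\dots$. For each value, use the dynamic program with unit weights to test whether all requests of demand greater than $\delta L$ fit in height $L$. The first success occurs with $L\le(1+\varepsilon)\mathrm{OPT}$. By Lemma 2, it occurs after polynomially many trials.

Theorem 1 places the other requests on top, in additional height $(1+O(\varepsilon))L$. The total height is $(2+O(\varepsilon))\mathrm{OPT}$, and rescaling $\varepsilon$ completes the proof. ∎

## Appendix: Sharing Layers Between Ports

We prove Lemma 6. Note that $g/z\le n_A\le g$ and $\rho=Wz^2/g$. Let $\eta=g/(2z^2)=z^{37}/2$.

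For a coloring of $H$, let $I_A(t)=1$ if $A$ owns a half-edge of color $t$, and $I_A(t)=0$ otherwise. The half-edges of $A$ are at one vertex, so $\sum_tI_A(t)=n_A$. We first show that all colors can be balanced at once.

**Lemma 9** *Let $u_{AB}=u_{BA}\in[0,z]$, and suppose that $u_A:=\sum_Bu_{AB}\le n_A$ for all $A$. In expected polynomial time one can compute a proper $W$-coloring of $H$ in which*
$$F_A(t):=\sum_B u_{AB}\frac{W}{n_B}I_B(t)$$
*satisfies $|F_A(t)-u_A|\le\eta$ for all $A$ and $t$.*

*Proof* In any proper coloring, the average of $F_A(t)$ over the $W$ colors is $u_A$.

Consider two colors $t$ and $t'$. The edges and half-edges of these colors form paths and cycles, and each component has at most two half-edges. Exchanging $t$ and $t'$ on any set of components keeps the coloring proper and preserves $F_A(t)+F_A(t')$.

Encode the choice of exchanges by a vector $\sigma$ of signs, one for each component. Then $F_A(t)-F_A(t')=(M\sigma)_A$. Here the entry of $M$ for a port $A$ and a component is the sum of the terms $\pm u_{AB}W/n_B$, over the half-edges of the component that have an owner $B$. We have three bounds on $M$.

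- Each entry has absolute value at most $\mu:=2Wz^2/g=2z^{17}$.
- Each port owns at most two half-edges of these colors. So the absolute values in row $A$ sum to at most $2u_AWz/g\le2Wz$.
- The absolute values in a column sum to at most $2\max_B(u_BW/n_B)\le2W$.

Fact 3 with $R=2Wz/\mu=z^{38}$ gives exchanges after which $|F_A(t)-F_A(t')|\le\theta$ for all $A$, where $\theta=O(z^{36}\sqrt{\log z})$.

Identify the colors with binary strings of length $\log_2W$. In stage $k=1,\dots,\log_2W$, apply this operation to every pair of colors that differ exactly in bit $k$. Each stage replaces the two values of a pair by their average, with error at most $\theta/2$.

By induction, after stage $k$ the value $F_A(t)$ is within $k\theta/2$ of the average of the initial values over the colors that agree with $t$ outside the first $k$ bits. At the end, $|F_A(t)-u_A|=O(z^{36}\log^{3/2}z)\le\eta$. ∎

*Proof of Lemma 6* We construct the colorings in $\rho-\rho/z$ rounds. The remaining $\rho/z$ colorings are copies of the given one, with $y=0$.

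The *residual* of a pair $A,B$ is $\rho r_{AB}$ minus the amounts $y_{AB}$ assigned so far. After $k$ rounds, let $u_{AB}$ be the residual divided by $\rho-k$. We maintain that all residuals are nonnegative and that

$$u_A\le n_A-\frac gz+\frac{k\eta z}{\rho}\qquad\text{for all }A.\tag{3}$$

Both conditions hold for $k=0$. Assume that they hold for some $k<\rho-\rho/z$. Then $u_{AB}\le z$, and (3) gives $u_A+\eta\le n_A-g/(2z)+\eta\le n_A$. Take the coloring of Lemma 9, and set

$$y_{AB}(k+1,t)=\frac{u_{AB}\,W\,I_A(t)\,I_B(t)}{n_A\,n_B}.$$

This is symmetric in $A$ and $B$, and it satisfies the first claim. The second claim holds because

$$\sum_By_{AB}(k+1,t)=\frac{I_A(t)F_A(t)}{n_A}\le\frac{u_A+\eta}{n_A}\le1.$$

In this round the pair $A,B$ receives at most $u_{AB}W/n_B\le u_{AB}\,\rho/z\le u_{AB}(\rho-k)$. So its residual stays nonnegative, which gives the third claim.

The port $A$ receives $\sum_tI_A(t)F_A(t)/n_A\ge u_A-\eta$ in total. Hence the new value $u'_A$ satisfies

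$$(\rho-k-1)\,u'_A\le(\rho-k)\,u_A-u_A+\eta.$$

Since $\rho-k-1\ge\rho/z$, we get $u'_A\le u_A+\eta z/\rho$, and (3) is maintained.

After the last round, the total residual of $A$ is $(\rho/z)\,u_A\le\rho g/z$. This is the fourth claim. ∎

## References

1. Bar-Yehuda, R., Beder, M., Cohen, Y., Rawitz, D.: Resource allocation in bounded degree trees. Algorithmica 54(1), 89–106 (2009)
2. Bermond, J.-C., Moataz, F.Z.: On spectrum assignment in elastic optical tree-networks. Discrete Appl. Math. 257, 40–52 (2019)
3. Bodlaender, H.L.: A partial k-arboretum of graphs with bounded treewidth. Theor. Comput. Sci. 209, 1–45 (1998)
4. Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N., Thorup, M.: OPT versus LOAD in dynamic storage allocation. SIAM J. Comput. 33(3), 632–646 (2004)
5. Calinescu, G., Chakrabarti, A., Karloff, H.J., Rabani, Y.: Improved approximation algorithms for resource allocation. In: IPCO. LNCS, vol. 2337, pp. 401–414 (2002)
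6. Chekuri, C., Vondrák, J., Zenklusen, R.: Multi-budgeted matchings and matroid intersection via dependent rounding. In: 22nd Symposium on Discrete Algorithms (2011)
7. Chen, G., Hao, Y., Yu, X., Zang, W.: A short proof of the Goldberg–Seymour conjecture. arXiv:2407.09403 (2024)
8. Cherniavskii, M., Koshelev, M., Kupavskii, A., Moiseev, S., Ozhegov, F., Shekhovtsov, A.: Closing open shop up to constant factors. arXiv:2611.38982 (2026)
9. Coffman, E.G., Garey, M.R., Johnson, D.S., LaPaugh, A.S.: Scheduling file transfers. SIAM J. Comput. 14(3), 744–780 (1985)
10. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Natl. Bur. Stand. 69B, 125–130 (1965)
11. Gergov, J.: Algorithms for compile-time memory optimization. In: 10th Symposium on Discrete Algorithms, pp. 907–908 (1999)
12. Grandoni, F., Mömke, T., Wiese, A.: A PTAS for unsplittable flow on a path. In: 54th Symposium on Theory of Computing (2022)
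13. Harvey, N.J.A.: A note on the discrepancy of matrices with bounded row and column sums. Discrete Math. 338(4), 517–521 (2015). arXiv:1307.2159
14. Kahn, J.: Asymptotics of the chromatic index for multigraphs. J. Comb. Theory Ser. B 68, 233–254 (1996)
15. Karp, R.M., Leighton, F.T., Rivest, R.L., Thompson, C.D., Vazirani, U.V., Vazirani, V.V.: Global wire routing in two-dimensional arrays. Algorithmica 2, 113–129 (1987)
16. Mömke, T., Wiese, A.: A (2+ε)-approximation algorithm for the storage allocation problem. In: 42nd ICALP (2015)
17. Mömke, T., Wiese, A.: Breaking the barrier of 2 for the storage allocation problem. In: 47th ICALP (2020)
18. Moser, R.A., Tardos, G.: A constructive proof of the general Lovász local lemma. J. ACM 57(2), Article 11 (2010)
19. Padberg, M.W., Rao, M.R.: Odd minimum cut-sets and b-matchings. Math. Oper. Res. 7(1), 67–80 (1982)
20. Pemmaraju, S.V., Penumatcha, S., Raman, R.: Approximating interval coloring and max-coloring in chordal graphs. ACM J. Exp. Algorithmics 10, Article 2.8 (2005)
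21. Sanders, P., Steurer, D.: An asymptotic approximation scheme for multigraph edge coloring. ACM Trans. Algorithms 4(2), Article 21 (2008)
22. Scheide, D.: Graph edge colouring: Tashkinov trees and Goldberg's conjecture. J. Comb. Theory Ser. B 100, 68–96 (2010)
23. Tarjan, R.E.: Decomposition by clique separators. Discrete Math. 55(2), 221–232 (1985)
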